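# A Short Proof of Stefanescu's Minimax Theorem beyond Vector Spaces

Claude

*Autonomous unpublished manuscript*

Stefanescu proved the minimax equality for lower semi-continuous payoffs with compact sublevel sets, when weak concavity and weak affine-connectedness hold on the finite intersections of these sets. We prove this theorem, with unchanged hypotheses, from one extremal choice and the connectedness of the unit interval. His theorem on flatless families follows as a corollary. His theorem on almost affine-connected families follows if the intersections are also assumed connected, and an example shows that it fails as originally stated.

## 1. INTRODUCTION

Fan [4] and König [10] showed that the equality

$$\sup_{x\in X}\inf_{y\in Y} f(x,y)=\inf_{y\in Y}\sup_{x\in X} f(x,y) \tag{1}$$

can be obtained without algebraic operations on $X$ and $Y$. Stefanescu [12, Theorem 3.1] extended their theorems by weakening both the concavity and the convexity assumptions. His proof derives a theorem of the alternative from several lemmas on semi-continuous correspondences. It then runs an induction with a separate initial step, two cases, and a perturbation of the level.

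Short proofs are known for the theorems of Fan (Borwein and Zhuang [3]), König (Kassay [6]), and Sion (Komiya [9], Kindler [7]), but these theorems assume convexity properties that are not available here. The closest later work known to us concerns the *intersection property* of Bednarczuk and Syga [1]. For two functions on an arbitrary set, this property is equivalent to the existence of a convex combination bounded below by a given level (see [2, Lemma 2.5]). That result could replace the theorem of the alternative in [12], but the induction would remain.

Our proof needs neither auxiliary result. We choose a smallest finite subset of $X$ whose upper value exceeds the lower value of the whole game. This choice immediately splits $[0,1]$ into two disjoint nonempty open sets. No correspondences, case distinctions, or separation theorems occur.

The ingredients have a long history. Replacing two strategies by one on a common sublevel set of the others goes back to Kneser [8] and Fan [4], and is used in [12]. Minimal finite families occur in Sion [11]. Splitting an interval according to two disjoint level sets is the method of Joó [5], and our last step is in substance the two-function result just mentioned. The simplification lies in how the minimal set is chosen and combined with that step.

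## 2. WEAK CONCAVITY AND CONNECTEDNESS PROPERTIES

Let $X$ and $Y$ be nonempty sets and let $f\colon X\times Y\to\mathbf R$. Write $u$ for the left-hand side of (1) and $v$ for the right-hand side, so that $-\infty\le u\le v\le+\infty$. For $\alpha\in\mathbf R$, $x\in X$, and finite $F\subseteq X$, put

$$Y_\alpha(x)=\{y\in Y\mid f(x,y)\le\alpha\},\qquad Y_\alpha(F)=\bigcap_{x\in F}Y_\alpha(x),\qquad Y_\alpha(\emptyset)=Y.$$

Given $Z\subseteq Y$, $\alpha\in\mathbf R$, $a,b\in X$, and $t\in[0,1]$, we use the notation

$$h_t(y)=tf(a,y)+(1-t)f(b,y),\qquad A=Z\cap Y_\alpha(a),\qquad B=Z\cap Y_\alpha(b).$$

The subsets of $Z$ on which $h_t<\alpha$, $h_t=\alpha$, and $h_t\le\alpha$ are denoted by $W_t$, $E_t$, and $C_t$, respectively. All three lie in $A\cup B$.

The following definitions are those of [12], phrased in terms of $f$.

**Definition 1.** $f$ is *weakly concavelike over* $Z$ if

$$\inf_{y\in Z}h_t(y)\le\sup_{x\in X}\inf_{y\in Z}f(x,y) \tag{2}$$

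for all $a,b\in X$ and all dyadic $t\in[0,1]$.

*Remark 1* (cf. [12, Remark 1]). Suppose that $Z\ne\emptyset$ and each $f(x,\cdot)$ is bounded below. The left-hand side of (2) is then finite and concave in $t$, hence continuous on $(0,1)$, so (2) extends to every $t\in[0,1]$. This applies whenever each $f(x,\cdot)$ is lower semi-continuous and has a compact sublevel set.

**Definition 2.** $f$ is *weakly $\alpha$-affine-connected on* $Z$ if, for all $a,b\in X$ with

$$\inf_{y\in Z}\max\{f(a,y),f(b,y)\}>\alpha, \tag{3}$$

no $W_t$, $t\in[0,1]$, meets both $A$ and $B$. It is *almost $\alpha$-affine-connected on* $Z$ if the same holds with $E_t$ in place of $W_t$.

**Definition 3.** For a topological space $Y$, $f$ is *$\alpha$-flatless on* $Z$ if, for all $a,b\in X$ and $t\in[0,1]$ with $W_t\ne\emptyset$, the closure of $W_t$ in $Z$ is $C_t$.

## 3. THE MINIMAX THEOREM

**Theorem 3.1** (Stefanescu [12, Theorem 3.1]). *Let $Y$ be a topological space and let each $f(x,\cdot)$ be lower semi-continuous. Suppose that, for every real $\alpha<v$:*

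(i) *$Y_\alpha(x)$ is compact for every $x\in X$;*

(ii) *$f$ is weakly concavelike over $Y_\alpha(F)$ for every finite $F\subseteq X$;*

(iii) *$f$ is weakly $\alpha$-affine-connected on $Y_\alpha(F)$ for every finite $F\subseteq X$.*

*Then* (1) *holds.*

The proof is in Section 4. Two companion theorems are stated in [12]. One of them turns out to be a special case of Theorem 3.1.

**Corollary 1** ([12, Theorem 3.3]). *Theorem 3.1 remains true if* (iii) *is replaced by the assumption that $f$ is $\alpha$-flatless on $Y_\alpha(F)$ for every finite $F\subseteq X$.*

The other needs an additional hypothesis.

**Corollary 2.** *Let $Y$ be compact and let each $f(x,\cdot)$ be continuous. Suppose that, for every real $\alpha<v$ and every finite $F\subseteq X$, the set $Y_\alpha(F)$ is connected or empty, and $f$ is weakly concavelike over it and almost $\alpha$-affine-connected on it. Then* (1) *holds.*

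Theorem 3.2 of [12] asserts this with only $Y$ assumed connected. Its proof, however, applies a result on connected spaces to the sets $Y_\alpha(F)$. The following example shows that the gap cannot be closed.

**Example 1.** Let $X=\{0,1,2,3\}$, and put $f(x,y)=y_x$ for $y=(y_0;y_1,y_2,y_3)\in\mathbf R^4$. Let $\varepsilon=1/50$ and

$$p=(0;1,-2,0),\qquad q=(30;5,-10,-2),\qquad r=(30;30,-10,-10),$$

$$e=(\varepsilon;\varepsilon,\varepsilon,\varepsilon),\qquad w=(30;30,30,30).$$

Join each of $p,q,r$ to $w$ by two segments: the first raises the last coordinate to $30$, and the second goes straight to $w$. Let $Y$ consist of these paths, their images under all permutations of the coordinates $1,2,3$, and the segment $[e,w]$.

Then $Y$ is compact and connected. For every $\alpha<v$ and $F\subseteq X$, the function $f$ is weakly concavelike over $Y_\alpha(F)$ and almost $\alpha$-affine-connected on it. Nevertheless, $u=0$ and $v=\varepsilon$.

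The corollaries and the example are treated in Section 5, which is not needed for Theorem 3.1.

## 4. PROOF OF THE MINIMAX THEOREM

Suppose that $u<v$. For nonempty finite $F\subseteq X$, put

$$m(F)=\inf_{y\in Y}\max_{x\in F}f(x,y)\le v.$$

*Step 1. Choose a smallest $F$ with $m(F)>u$.*

Such sets exist. Indeed, for $u<\beta<v$ the closed compact sets $Y_\beta(x)$, $x\in X$, have no common point. Hence $Y_\beta(F)=\emptyset$ for some finite $F$, and then $m(F)\ge\beta$.

Take $F$ of least cardinality with $m(F)>u$. Since $m(\{x\})\le u$ for every $x$, the set $F$ contains two distinct points $a,b$. Fix $\alpha$ with $u<\alpha<m(F)$, and put

$$G=F\setminus\{a,b\},\qquad Z=Y_\alpha(G).$$

*Step 2. Every $W_t$ is nonempty.*

For any $x\in X$, the set $G\cup\{x\}$ is smaller than $F$, so $m(G\cup\{x\})\le u$. Thus, for each $\gamma\in(u,\alpha)$, some $y$ satisfies $f(\cdot,y)<\gamma$ on $G\cup\{x\}$, and this $y$ belongs to $Z$. Consequently $\inf_{y\in Z}f(x,y)\le u$ for every $x\in X$. By (ii) and Remark 1,

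$$\inf_{y\in Z}h_t(y)\le u<\alpha\qquad\text{for every }t\in[0,1].$$

*Step 3. The interval $[0,1]$ splits.*

For $y\in Z$, the maximum of $f(\cdot,y)$ over $F$ is at least $m(F)>\alpha$, so it is attained at $a$ or $b$. Hence (3) holds, and $A\cap B=\emptyset$. Consider

$$U=\bigcup_{y\in A}\{t\in[0,1]\mid h_t(y)<\alpha\},\qquad V=\bigcup_{y\in B}\{t\in[0,1]\mid h_t(y)<\alpha\}.$$

These sets are open in $[0,1]$, being unions of open sets. They cover $[0,1]$, because $\emptyset\ne W_t\subseteq A\cup B$. They are disjoint by (iii). Finally, $0\notin U$ and $1\notin V$, because $f(b,\cdot)>\alpha$ on $A$ and $f(a,\cdot)>\alpha$ on $B$. This contradicts the connectedness of $[0,1]$. ∎

*Remark 2.* The topology of $Y$ was used only to find a set $F$ with $m(F)>u$ and to pass from dyadic to real $t$. Thus, for an arbitrary set $Y$, conditions (ii) and (iii) imply $m(F)\le u$ for all nonempty finite $F$, provided that (2) is assumed for every $t\in[0,1]$.

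## 5. PROOFS OF THE COROLLARIES AND VERIFICATION OF THE EXAMPLE

For both corollaries it suffices to check (iii). Let $\alpha<v$ and $Z=Y_\alpha(F)$, and let $a,b$ satisfy (3). Then $A$ and $B$ are disjoint, closed, and compact. Suppose that some $W_t$ meets both.

*Proof of Corollary 1.* The value $h_s(y)$ decreases with $s$ for $y\in A$ and increases with $s$ for $y\in B$. The set $U=\{s\mid W_s\cap A\ne\emptyset\}$ is open in $[0,1]$, contains $t$, and omits $0$. Hence $\tau=\inf U$ satisfies $\tau\notin U$ and $\tau<t$. It follows that

$$\emptyset\ne W_t\cap B\subseteq W_\tau\subseteq B,$$

and flatlessness gives $C_\tau\subseteq B$.

On the other hand, the sets $A\cap C_s$, $s\in U$, form a chain of nonempty closed subsets of the compact set $A$. A common point of these sets belongs to $A\cap C_\tau\subseteq A\cap B$, which is impossible. ∎

*Proof of Corollary 2.* One of $A,B$, say $A$, misses $E_t$. Then $A\cap W_t=A\cap C_t=W_t\setminus B$ is both closed and open in $Z$. It is nonempty and misses the nonempty set $B$, contrary to the connectedness of $Z$. ∎

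*Verification of Example 1.* Call the images of a point under permutations of the coordinates $1,2,3$ its *copies*. Every point of $Y$ dominates, coordinatewise, either $e$ or a copy of $p$, $q$, or $r$. All coordinates lie in $[-10,30]$, and $y_0\ge0$. It follows that $u=0$, $v=\varepsilon$, and $Y_\alpha(\{1,2,3\})=\emptyset$ for $\alpha<\varepsilon$.

Fix $\alpha<\varepsilon$ and $F\subseteq X$, and put $Z=Y_\alpha(F)$. We may assume that $Z\ne\emptyset$.

*Weak concavity.* The right-hand side of (2) is nonnegative, because $y_0\ge0$. Up to symmetry there are four cases.

1. $F=\emptyset$, or $\alpha\ge0$ and $F\subseteq\{0,3\}$. Then $Z$ contains $p$ and $(0;-2,1,0)$, whose midpoint has no positive coordinate. So $\inf_Z h_t\le0$.

2. $\alpha\ge0$ and $F\setminus\{0\}=\{2,3\}$. Then $y_1\ge1$ on $Z$, while $p\in Z$ and $h_t(p)\le1$.

3. $\alpha<-2$ and $F\ne\emptyset$, or $\alpha<0$ and $|F|\ge2$. Then $Z$ contains neither $e$ nor a copy of $p$. Hence $y_0=30$ on $Z$, while $h_t\le30$.

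4. $-2\le\alpha<0$ and $F=\{3\}$. If $0\notin\{a,b\}$, then $h_t$ is negative at one of the points $q$ and $(30;-10,5,-2)$ of $Z$, as their midpoint shows. If $0\in\{a,b\}$, then $h_t\le0$ at one of the points $(0;1,0,-2)$ and $(0;0,1,-2)$ of $Z$.

Thus (2) holds in every case.

*Almost affine-connectedness.* Suppose that (3) holds and that $y\in A$ and $z\in B$ satisfy $h_t(y)=h_t(z)=\alpha$. Put $S=F\cup\{a,b\}$, so that $Y_\alpha(S)=\emptyset$.

The existence of $y$ and $z$ forces $\alpha\ge-10$, and also $\alpha\ge0$ if $0\in S$. If $S$ omitted one of $1,2,3$, then $Y_\alpha(S)$ would contain a copy of $r$ (when $0\notin S$) or of $p$ (when $0\in S$). So $S\supseteq\{1,2,3\}$. Neither $F\cup\{a\}$ nor $F\cup\{b\}$ contains $\{1,2,3\}$. Therefore $\{a,b,c\}=\{1,2,3\}$ for some $c\in F$.

Since $y_a,y_c<\varepsilon$, the point $y$ lies on the first segment of one of the paths starting at a copy of $p$, $q$, or $r$. Hence $y_b\ge1$, and one of the following holds:

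- (a) $y_a\ge-\frac25y_b$;
- (b) $(y_a,y_b)=(-2,1)$ and $y_c\ge0$;
- (c) $(y_a,y_b)=(-10,5)$ and $y_c\ge-2$.

The same is true of $z$ with $a$ and $b$ interchanged. In particular, $z_a\ge1$ and $z_b\ge-2z_a$.

Suppose that $y$ is of type (a). If $t\le\frac7{10}$, then $\alpha\ge(1-\frac75t)y_b\ge\varepsilon$. If $t\ge\frac7{10}$, then $\alpha\ge(3t-2)z_a\ge\frac1{10}$. Both are impossible, and by symmetry $z$ is not of type (a) either. Therefore

$$\alpha=(1-3t)y_b=(3t-2)z_a.$$

The two factors in parentheses add up to $-1$, so $\alpha<0$. As $y_c,z_c\le\alpha$, both points are of type (c). This gives $t=\frac12$ and $\alpha=-\frac52$, contradicting $-2\le y_c\le\alpha$. ∎
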